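# On the Efficiency of Estimating General Preferential Attachment Functions from Snapshots

Claude

*Autonomous unpublished manuscript*

**Abstract:** We prove local minimax lower bounds for estimating the normalized preference $r_k$ of a large degree $k$ in a preferential attachment tree with $n$ vertices. The bounds hold as $r_k\to\infty$, near every normalized attachment function with increments in $[0,\gamma]$, $\gamma<1/2$, against alternatives that need not be monotone. Let $p_k$ be the limiting proportion of vertices of degree $k$. If $np_k\to\infty$, the smallest asymptotic relative variance obtainable from the final tree is $1/(np_k)$, and the empirical estimator (EE) attains it. The full history divides this variance by $r_k$. With $S$ optimally placed snapshots the squared relative error is of order $1/(np_k\min(S,r_k))$, whenever this quantity tends to zero.

**MSC 2010 subject classifications:** Primary 62G20; secondary 62C20, 60J80.
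**Keywords and phrases:** Preferential Attachment Model, Minimax Lower Bound, Fisher Information, Branching Process.

## 1. Introduction

Since the work of Barabási and Albert [1], the preferential attachment model (PAM) has been a standard description of growing networks. Vertices arrive one at a time. Each joins one existing vertex, and a vertex of degree $k$ is selected with weight $f(k)$. The function $f$ is identifiable only up to scale, so one estimates a normalized version $r_k$.

Gao, van der Vaart, Castro and van der Hofstad [5] observed that the number of attachments to degree $k$ equals the final number $N_{>k}$ of vertices of larger degree. Their empirical estimator $N_{>k}/N_k$ therefore needs no record of the evolution. They proved consistency for fixed $k$, and saw in simulations that the EE worsens quickly as $k$ grows. This could be a defect of the EE, which ignores almost all of the tree. It could also be the price of not seeing the evolution.

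For the affine model, [3] establishes local asymptotic normality and discusses the efficiency of maximum likelihood. For parametric sublinear models, [4] studies estimators with and without the history. Nonparametric procedures for the history and for one snapshot are developed in [7] and [8]. To our knowledge, no earlier work determines how much information about $f$ at a large degree is lost when only snapshots are kept. The obstacle is that the likelihood of a snapshot is a sum over all its possible histories.

We determine this loss when $r_k\to\infty$, locally around normalized functions with increments in $[0,\gamma]$, $\gamma<1/2$. If $np_k\to\infty$, no estimator based on the final tree improves on the EE in the local minimax sense, even by a constant factor. This remains so if the root and all birth orders among siblings are disclosed. The history, on the other hand, reduces the variance by the factor $r_k$, and of the order of $r_k$ snapshots are necessary and sufficient to match its rate.

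The assumption covers $f(k)=(k+\delta)^\alpha$ for all $\delta\ge0$ and $0<\alpha\le1$, except the boundary case $f(k)=k$. In particular it covers the three functions simulated in [5]. We make no claim about fixed $k$.

Section 2 fixes the terminology. Section 3 constructs the estimators, and states and proves the bounds. Section 4 treats examples and the effect of a monotonicity constraint.

## 2. Snapshots of a branching process

We use the framework of [9].

### 2.1. Rooted ordered tree

Vertices are finite words of positive integers. The root is $\emptyset$, and $vl$ is the $l$-th child of $v$. The degree of a vertex, including the root, is one plus its number of children. Thus the birth of $vl$ raises the degree of $v$ from $l$ to $l+1$.

### 2.2. The discrete random tree model

Let $g=(g_j)_{j\ge1}$ be a positive attachment function and $G_1=\{\emptyset\}$. The tree $G_{m+1}$ arises from $G_m$ by giving a child to a vertex $v$, chosen with probability proportional to $g_{\deg v}$. Let $N_j(m)$ and $N_{>j}(m)$ count the vertices of $G_m$ of degree $j$ and of degree above $j$, and put
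$$X_j(m)=g_jN_j(m),\qquad F_m=\sum_jX_j(m),\qquad \pi_j(m)=X_j(m)/F_m .$$

A *schedule* is a deterministic sequence $1=n_0<n_1<\dots<n_S=n$. We observe the *snapshots* $G_{n_1},\dots,G_{n_S}$ as sets of words, so that vertices can be followed from one snapshot to the next. The *history* is the observation of $G_1,\dots,G_n$.

### 2.3. The continuous random tree model

Let the vertices reproduce independently, at rate $g_j$ while of degree $j$. Write $\sigma_v$ for the birth time of $v$ and $T_m$ for the time at which size $m$ is reached. The tree at time $T_m$ is $G_m$. The joint density of $G_n$ and its birth times is
$$\prod_jg_j^{N_{>j}(n)}\exp\Big(-F_nT_n+\sum_{vl\in G_n}(g_1+g_{l+1}-g_l)\sigma_{vl}\Big),\tag{1}$$
on the set where each vertex is born after its parent and its older siblings. The exponent is minus the integral of the total birth rate over $[0,T_n]$.

The Malthusian parameter $\lambda^*=\lambda^*(g)$ solves
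$$\sum_{j\ge1}\prod_{l\le j}\frac{g_l}{\lambda^*+g_l}=1 .\tag{2}$$
For the functions considered below, the $j$-th term is the tail $p_{>j}$ of the limiting degree distribution $(p_j)$ of [9]. As in [5], we estimate
$$r_k(g)=g_k/\lambda^*=p_{>k}/p_k .$$

## 3. Efficiency of empirical estimator

Fix $0<\gamma<1/2$. Throughout, $f$ and $k$ may depend on $n$, and we assume
$$\lambda^*(f)=1,\qquad 0\le d_j:=f_{j+1}-f_j\le\gamma\ \text{ for all }j,\qquad r:=f_k\to\infty .\tag{3}$$
The first condition only fixes the scale. From now on $p_j$ refers to $f$. Define the neighbourhoods
$$\mathcal U(\varepsilon,M)=\{g:\ |g_j/f_j-1|\le\varepsilon\text{ if }|j-k|\le M,\ \ g_j=f_j\text{ otherwise}\}.$$

### 3.1. Construction of the Estimators

For a schedule, and for the history, we use respectively
$$\hat r_k=\frac{\sum_{s=1}^SN_{>k}(n_s)}{\sum_{s=1}^SN_k(n_s)},\qquad \tilde r_k=\frac{N_{>k}(n)}{\sum_{m<n}N_k(m)/m},$$
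with value $0$ if the denominator vanishes. For $S=1$ the first is the EE. The second is a ratio of occurrences to exposure.

Let $\Delta=\min_s(n_s-n_{s-1})$. We call a sequence of schedules *separated* if $r\Delta/n\to\infty$ and $\sum_sn_s/(Sn)$ is bounded away from zero. Examples are a single snapshot, and $o(r)$ equally spaced snapshots.

Given $V=V_n\to\infty$, the local risk of an estimator $T$ is
$$\mathcal R_M(T)=\sup_{g\in\mathcal U(M/\sqrt V,\,M)}\mathbb E_g\Big[V\Big(\frac T{r_k(g)}-1\Big)^2\wedge M\Big].$$
We say that $T^*$ is *efficient with relative variance $1/V$* if
$$\lim_{M\to\infty}\liminf_{n\to\infty}\ \inf_T\mathcal R_M(T)=\lim_{M\to\infty}\limsup_{n\to\infty}\mathcal R_M(T^*)=1 .$$
The infimum runs over all functions of the observations, which may depend on $f$.

**Theorem 1.** *Assume (3). In each of the following cases assume also that $V\to\infty$.*

1. *If $G_n$ is observed, the EE is efficient with relative variance $1/V$, where $V=np_k$.*
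2. *For separated schedules, $\hat r_k$ is efficient with relative variance $1/V$, where $V=p_k\sum_{s=1}^Sn_s$.*
3. *If the history is observed, $\tilde r_k$ is efficient with relative variance $1/V$, where $V=np_kr$.*

The next theorem allows any placement of the snapshots.

**Theorem 2.** *Assume (3) and let $V=np_k\min(S,r)$. There are constants $c,\varepsilon_0,M_0>0$, depending only on $\gamma$, with the following properties.*

1. *For large $n$, every schedule of $S$ snapshots and every estimator $T$ satisfy*
$$\sup_{g\in\mathcal U(\varepsilon_0/\sqrt{1+V},\,M_0)}\mathbb P_g\Big(\Big|\frac T{r_k(g)}-1\Big|\ge\frac c{\sqrt{1+V}}\Big)\ge c .$$
2. *Suppose $V\to\infty$. Take $S'=\min(S,\lfloor r\rfloor)$ snapshots, at the times $\lceil sn/S'\rceil$. For any $\varepsilon=\varepsilon_n\le\varepsilon_0$, uniformly over $\mathcal U(\varepsilon,M_0)$,*
$$\hat r_k/r_k(g)-1=O_P(V^{-1/2})+o_P(\varepsilon).$$

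In particular, with at most $S$ snapshots the relative error can be made to vanish uniformly over $\mathcal U(\varepsilon_0,M_0)$ if and only if $V\to\infty$.

The idea is as follows. About $np_kr$ vertices have passed through degree $k$, and the history records how long each stayed there. A snapshot catches only about $np_k$ of them at that degree. We perturb $f_k$ and compensate at nearby degrees, so that a completed passage leaves almost no trace.

### 3.2. Moments of the degree counts

Fix $M$, let $n$ be large, and let $g\in\mathcal U(\varepsilon,M)$ with $\varepsilon\le\varepsilon_0\le1/4$. The constant $\varepsilon_0$ is chosen in Lemma 3. All bounds are uniform in $g$. Constants $C,c$ may depend on $\gamma$ and $M$, and $A\ge2$ denotes an arbitrary fixed exponent.

Put $q_j=\prod_{l\le j}g_l/(1+g_l)$, so that
$$g_j(q_{j-1}-q_j)=q_j .\tag{4}$$
For $f$ we have $\sum_{j\ge1}p_{>j}=1$ and $1=\sum_jf_jp_j=f_1+\sum_jd_jp_{>j}$. Hence $1-\gamma\le f_j\le1+\gamma(j-1)$. This gives $g_1\le1$ and
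$$q_j\le Cj^{-1/\gamma},\qquad m/4\le F_m\le2m .$$
For $m\ge2$ it also gives $g_j\le3m/4$ when $j\le m$, and $g_{m+1}\le m$.

Uniformly in $j$ we have $q_j=p_{>j}(1+O(\varepsilon/r))$. As a function of $\lambda^*$, the sum in (2) is finite on $(\gamma,\infty)$ and has slope at most $-c$ near $1$. Therefore
$$\lambda^*(g)=1+o(\varepsilon).\tag{5}$$

Fix $2<\tau<1/\gamma$ and $1<\tau'<\tau/2$, and let $Q_m=\sum_jj^\tau N_j(m)$.

**Lemma 3.** *If $\varepsilon_0=\varepsilon_0(\gamma)$ is small enough, there is $C_1$ such that $\mathbb P(Q_m>C_1m)\le C_Am^{-A}$. Moreover,*
$$|m/F_m-1|\le C\varepsilon k^{1-\tau}+\eta_m,\qquad\text{where }\|\eta_m\|_{L^A}\le C_Am^{-1/2}.$$

*Proof.* Let $Z_j(m)=N_{>j}(m)-mp_{>j}$ for $j\ge1$, and $\Phi_m=\sum_j|g_j-f_j|N_j(m)$. Then $\langle1,Z\rangle=-1$ and $|F_m-m|\le|\langle d,Z(m)\rangle|+\Phi_m$. Define, with $z_0=0$,
$$(\Pi_mz)_j=z_j+\frac{f_j\wedge m}m(z_{j-1}-z_j).$$
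Its coefficients are nonnegative, so $\|\Pi_mz\|_1\le\|z\|_1+\langle d,|z|\rangle/m$. We have
$$Z(m+1)=\Pi_mZ(m)+e(m)+\xi(m+1),$$
where $\xi$ is a martingale difference with $\|\xi\|_1\le2$, and $e_j=\pi_j-f_jN_j/m-(f_j-m)_+p_j$. In particular $\|e(m)\|_1\le(|F_m-m|+\Phi_m+C)/m$.

Set $\zeta(1)=0$ and $\zeta(m+1)=\Pi_m\zeta(m)+\xi(m+1)$. Both $\langle1,\zeta(m)\rangle$ and $\langle d,\zeta(m)\rangle$ are sums of martingale differences, the $i$-th bounded by $C(m/i)^\gamma$. As $\gamma<1/2$, Azuma's inequality bounds their $L^A$ norms by $C_A\sqrt m$.

For $R=Z-\zeta$,
$$\langle d,|R|\rangle+|\langle d,R\rangle|=2\max(\langle d,R_+\rangle,\langle d,R_-\rangle)\le\gamma(\|R\|_1+|\langle1,R\rangle|).$$
It follows that
$$\|R(m+1)\|_1\le\Big(1+\frac\gamma m\Big)\|R(m)\|_1+\frac Cm\big(1+|\langle1,\zeta(m)\rangle|+|\langle d,\zeta(m)\rangle|+\Phi_m\big).$$
Iteration gives, with constants that do not depend on $M$,
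$$|F_m-m|\le\eta'_m+C\Phi_m+C\sum_{i<m}(m/i)^\gamma\,\Phi_i/i,\qquad\|\eta'_m\|_{L^A}\le C_A\sqrt m .\tag{6}$$

Since $\Phi_i\le2\varepsilon i$, we get $F_i\ge(1-C\varepsilon_0)i$ except with probability $C_Ai^{-A}$. Also
$$g_j((j+1)^\tau-j^\tau)\le(1+2\varepsilon_0)\tau\gamma j^\tau+C .$$
As $\tau\gamma<1$, we can choose $\varepsilon_0$, $C_0\ge1$ and $0<\beta<\beta'<1$ so that the conditional mean of $Q_{i+1}-Q_i$ is at most $\beta Q_i/i$ whenever
$$F_i\ge(1-C\varepsilon_0)i\quad\text{and}\quad Q_i\ge C_0i .\tag{7}$$
Furthermore $0\le Q_{i+1}-Q_i\le CQ_i^{1-1/\tau}\le CQ_ii^{-1/\tau}$. Let $m$ be large and $i_0=\lceil m^{(1-\beta')/(2\tau)}\rceil$. Then $(Q_i/i^{\beta'})^{\log^2m}$ is a supermartingale for $i\ge i_0$, as long as (7) holds.

Suppose $Q_m>4C_0m$ and the first part of (7) holds on $[i_0,m]$. Let $i\ge i_0$ be minimal such that (7) holds on $[i,m]$. Either $i=i_0$ and $Q_i\le(2i_0)^\tau$, or $Q_i\le2C_0i$. In both cases $Q_i/i^{\beta'}\le2C_0m^{1-\beta'}$, which is less than half of $Q_m/m^{\beta'}$. Optional stopping and a union bound over $i$ bound the probability of this by $m2^{-\log^2m}$. The first claim follows with $C_1=4C_0$.

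For the second claim, insert $\Phi_i\le C\varepsilon k^{1-\tau}i+2i\,1_{\{Q_i>C_1i\}}$ in (6). ∎

**Lemma 4.** *For $j\le2k$ and all $m$, we have $\mathbb EX_j(m)\le C(mq_j+1)$ and*
$$\mathbb E\big[|m/F_m-1|X_j(m)\big]\le C\varepsilon k^{1-\tau}(mq_j+1)+Cj^{-\tau'}\sqrt{mq_j+1}.\tag{8}$$

*Proof.* Write $x_j(m)=\mathbb EX_j(m)$. If $m<j^\tau/C_1$, then $X_j(m)>0$ forces $m\ge j$ and $Q_m>C_1m$. So $x_j(m)\le C_Aj^{-A}$, and both claims hold in this range. The first claim is also trivial for $j$ up to any fixed $j_0$.

Let $j>j_0$ and $m\ge j^\tau/(2C_1)$. Except with probability $C_Am^{-A}$, we have $|m/F_m-1|\le\kappa_j:=C(k^{1-\tau}+j^{-\tau'})\le1/2$. The conditional mean increment of $X_j$ is $g_j(X_{j-1}-X_j)/F_m$, so
$$x_j(m+1)\le x_j(m)+\frac{g_j}m\big((1+\kappa_j)x_{j-1}(m)-(1-\kappa_j)x_j(m)+\kappa_j\big).$$
By (4) and induction on $j$ and $m$, this gives $x_j(m)\le c_j(mq_j+1)$, where $c_{j_0}$ is a large constant and $c_j=c_{j-1}(1+2\kappa_j)/(1-\kappa_j)$. The $c_j$ are bounded because $\sum_{j\le2k}\kappa_j\le C$.

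For $m\ge j^\tau/C_1$, Hölder's inequality and $X_j\le2m$ give
$$\mathbb E[\eta_mX_j(m)]\le C_A(q_j+1/m)^{1/2-1/A}\sqrt{mq_j+1}.$$
Here $q_j+1/m\le Cj^{-\tau}$, and (8) follows on taking $A$ large. ∎

We now compare the degrees with independent Markov chains, of the kind that appear in the model of Dereich and Mörters [2]. Put $\omega(x)=\varepsilon k^{2-\tau}x+\sqrt x$.

**Lemma 5.** *(a) For $i\le2k$ and all $l$, each of $\mathbb EN_{>i}(l)$, $\mathbb EX_i(l)$ and $l\,\mathbb E\pi_i(l)$ equals $lq_i+O(\omega(lq_i+1))$.*

*(b) For nonnegative weights $a_k,\dots,a_n$,*
$$\sum_ma_mN_k(m)=\frac{q_k}{g_k}\sum_mma_m+\mathcal M+\mathcal E,\qquad\mathbb E|\mathcal E|\le\frac C{g_k}\sum_ma_m\,\omega(mq_k+1).$$
*For every fixed $\kappa\in(0,1)$ and large $n$,*
$$\mathbb E\mathcal M^2\le\sum_m\frac{(1+\kappa)mq_k+C_\kappa}{g_k}\,a_m\Big(a_m+2\sum_{l>m}a_l\prod_{i=m}^{l-1}\Big(1-\frac{g_k}i\Big)\Big).$$

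*Proof.* (a) Let $D_m\le m$ be the chain that moves from $j$ to $j+1$, between times $m$ and $m+1$, with probability $g_j/m$, and otherwise stays put. Take $\phi=1_{(i,\infty)}$ or $\phi=g_i1_{\{i\}}$. Let $u_m(j)=\mathbb E[\phi(D_l)\mid D_m=j]$ and $\nabla u(j)=u(j+1)-u(j)$. Telescoping $\sum_ju_m(j)N_j(m)$ gives
$$\sum_j\phi(j)N_j(l)=\sum_{m\le l}u_m(1)+\mathcal M+\sum_{m<l}\sum_{j\le m}\Big(\frac1{F_m}-\frac1m\Big)X_j(m)\nabla u_{m+1}(j).\tag{9}$$
The $m$-th increment of the martingale $\mathcal M$ is $\nabla u_{m+1}$ evaluated at the degree of the vertex chosen in $G_m$, minus its conditional mean.

Let $y_i(l)=\sum_{m\le l}u_m(1)-lq_i$ and $y_0=0$. For either choice of $\phi$, (4) gives
$$y_i(l+1)=(1-g_i/l)y_i(l)+(g_i/l)y_{i-1}(l),\qquad i\le l .$$
For $i\ge l$ we have $|y_i(l)|\le iq_i+g_l\prod_{j<l}(g_j/j)\le C$. Hence $|y_i(l)|\le C$ always.

The last term of (9) vanishes if $i>l$. Otherwise, run a chain $J$ backward from $J_l=i$. Between times $m+1$ and $m$ it steps from $j$ to $j-1$ with probability $g_j/m$. Stop it when $J_m=0$, $J_m>m$ or $m=2$. For $1\le j\le m$, let $w_m(j)$ be the probability that it reaches $j$ at time $m$. Comparing recursions shows that $\nabla u_{m+1}(j)=w_{m+1}(j)$ for the first $\phi$, and $u_{m+1}(j)=g_jw_{m+1}(j)$ for the second.

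Put $\mu_j(m)=g_jw_{m+1}(j)/m$. In both cases
$$|\nabla u_{m+1}(j)|/m\le C(\mu_j(m)+\mu_{j+1}(m)).$$
For $m\ge2$, $\mu_j(m)$ is the probability that $J$ steps from $j$ to $j-1$ at time $m$. By (4), $mq_{J_m}$ is a martingale in reversed time. Thus
$$\sum_m\mu_j(m)\le C,\qquad\sum_m\mu_j(m)\,mq_{j-1}\le lq_i+C .$$
By (8) and the Cauchy–Schwarz inequality, the last term of (9) has $L^1$ norm at most
$$C\sum_{j\le i}\Big(\varepsilon k^{1-\tau}(lq_i+1)+j^{-\tau'}\sqrt{lq_i+1}\Big)\le C\omega(lq_i+1).$$
This proves the first two assertions. The third follows from (8).

(b) The decomposition follows from (9) by linearity, now with $u_m(j)=\sum_{l\ge m}a_l\mathbb P(D_l=k\mid D_m=j)$, where $a_l=0$ outside $[k,n]$. Put $\nu_m(j)=((1+\kappa)mq_j+C_\kappa)/g_j$ for $j\le m$. Part (a), together with $g_jq_j\le C$ and $g_j/m\le3/4$, allows us to choose $C_\kappa$ so that
$$\mathbb E\pi_j(m)\le\nu_m(j)\frac{g_j}m\Big(1-\frac{g_j}m\Big),\qquad m\ge2,\ j\le m\wedge k .$$
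Let $P_m$ be the transition matrix of $D$. By (4), $\nu_mP_m\le\nu_{m+1}$ for $m\ge2$. Also $P_mu_{m+1}=u_m-a_m1_{\{k\}}$. The first step of the tree is deterministic, and $\nabla u_m(j)=0$ for $j>k$. Therefore
$$\mathbb E\mathcal M^2\le\sum_{m\ge2}\big\langle\nu_m,\,P_m(u_{m+1}^2)-(P_mu_{m+1})^2\big\rangle\le\sum_m\nu_m(k)\,a_m(2u_m(k)-a_m),$$
by telescoping. This is the stated bound. ∎

### 3.3. Proof of the upper bounds

Let $\Lambda=np_kr+1$. In all cases $V\to\infty$ implies $\Lambda\sim nq_k\to\infty$, and hence $n/k^2\to\infty$.

Put $W(l)=\sum_{m<l}X_k(m)/m$ and $l_0=\lceil1/q_k\rceil$. By Lemma 5(a), $\mathbb EW(l_0)\le2\mathbb EN_{>k}(l_0)\le C$. Apply Lemma 5(b) with $a_m=g_k/m$ for $l_0\le m<l$. The last factor in its variance bound is then at most $2$, and we obtain
$$\mathbb E|W(l)-lq_k|\le C\omega(\Lambda),\qquad l\le n .\tag{10}$$
Moreover
$$N_{>k}(l)=W(l)+\mathcal N(l)+\sum_{m<l}\Big(\frac1{F_m}-\frac1m\Big)X_k(m),\tag{11}$$
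where $\mathcal N$ is a martingale with $\mathbb E\mathcal N(l)^2\le\mathbb EN_{>k}(l)$. Splitting at $l_0$ and using (8) shows that the last sum is $o(\omega(\Lambda))$ in $L^1$.

In Theorem 1(3) we have $V\sim\Lambda$ and $\omega(\Lambda)\sim\sqrt\Lambda$. So
$$\tilde r_k/g_k-1=\mathcal N(n)/V+o_P(V^{-1/2}),\qquad\mathbb E\mathcal N(n)^2\le(1+o(1))V .$$
With (5) this gives $\limsup_n\mathcal R_M(\tilde r_k)\le1$.

Now take a separated schedule, or the schedule of Theorem 2(2), in which case we write $S$ for $S'$. Then $n_1\ge k$, and $V'=(q_k/g_k)\sum_sn_s$ satisfies $V'\asymp V\asymp S\Lambda/r$. Use (10) and (11) for the numerator of $\hat r_k$, and Lemma 5(b) for the denominator. This gives
$$\frac{\hat r_k}{g_k}=\frac{1+O_P(\omega(\Lambda)/\Lambda)}{1+\mathcal M/V'+O_P(\omega(\Lambda)/\Lambda)},\qquad\mathbb E\mathcal M^2\le(1+o(1))V'\Big(1+2\sum_{i\ge1}e^{-ig_k\Delta/n}\Big).$$
Here $\omega(\Lambda)/\Lambda=o(\varepsilon)+O(\sqrt{S/r})\,V^{-1/2}$. With (5), this proves Theorem 2(2).

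For separated schedules and $\varepsilon=M/\sqrt V$, we have $V'\sim V$ and $S=o(r)$, and the geometric series tends to zero. Hence $\limsup_n\mathcal R_M(\hat r_k)\le1$. ∎

### 3.4. The information in the snapshots

Fix $H\ge1$; constants may now also depend on $H$. For an integer $L$, let $K=\{k,\dots,k+18L\}$. Consider the equations
$$\sum_{i=1}^{18}z_i^p=\sum_{i=1}^{18}i^p-\frac{t^p}L,\qquad p=1,\dots,18 .$$
Their Jacobian at $z=(1,\dots,18)$ is a Vandermonde matrix with rescaled rows. For large $L$ they therefore have a smooth solution on $|t|\le H$, with $|z_i|\le19$ and $|z_i'|\le C_H/L$.

Put $a_k(t)=t$. Divide $K\setminus\{k\}$ into $18$ groups of size $L$, and put $a_j=z_i$ on the $i$-th group. Put $a_j=0$ outside $K$. Fixing $L=L(H)$ large, we have
$$\sum_ja_j(t)^p\ \text{ is constant in }t\text{ for }1\le p\le18,\qquad\sum_ja_j'(t)^2\le1+1/H .\tag{12}$$

For $h>0$ with $\varepsilon:=2(H+19)h\le\varepsilon_0$, define
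$$g_j(t)=\frac{f_j}{1+ha_j(t)},\qquad\theta_j=\frac1h\,\partial_t\log g_j=-\frac{a_j'(t)}{1+ha_j(t)} .$$
Then $g(t)\in\mathcal U(\varepsilon,18L)$. Let $I(t)$ be the Fisher information about $t$ in the snapshots.

**Proposition 6.** *Uniformly in $|t|\le H$, for every schedule,*
$$I(t)\le h^2\sum_j\theta_j^2\,\mathbb EN_{>j}(n)\qquad\text{and}\qquad I(t)\le Ch^2S\Lambda/r .$$
*For separated schedules,*
$$I(t)\le h^2\sum_{s=1}^S\sum_j\theta_j^2\,\mathbb EN_j(n_s-1)+o(h^2S\Lambda/r).$$

*Proof.* We work in continuous time. Let $\ell_{v,s}$ be the integral over $(T_{n_{s-1}},T_{n_s}]$ of $\theta_{\deg v}$, taken as a left limit, against the compensated birth process of $v$. These variables are orthogonal. The score of (1) is $h\sum_{v,s}\ell_{v,s}$, and its variance is $h^2\sum_j\theta_j^2\mathbb EN_{>j}(n)$. The score of the snapshots is its conditional expectation, which proves the first bound.

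*Step 1: visits.* Let $b=\lfloor r^{1/12}\rfloor$ and $B=\{k-b,\dots,k+b\}$. For large $n$, the set $K$ lies in the interior of $B$ and $k-b\ge3$. On $B$ we have $g_j\asymp r$ and $q_j\asymp q_k$.

Call $e=(v,s)$ a *visit* if $\deg v\in B$ at some time in $[T_{n_{s-1}},T_{n_s})$. These times form an interval $[\sigma_e^-,\sigma_e^+)$, whose length we write as $y_e/r$. During it $v$ takes the degrees $i_e,\dots,j_e$, for durations $E_{i_e},\dots,E_{j_e}$. Put $m_e=j_e-i_e$. We call the vertices $vl$ with $i_e\le l<j_e$ the *inner children* of $e$. Only visits contribute to the score, and
$$\ell_e=\sum_{l=i_e}^{j_e}\theta_l(1-g_lE_l)-\iota_e\theta_{j_e},$$
where $\iota_e=0$ if $v$ gives birth at $\sigma_e^+$, and $\iota_e=1$ otherwise.

A visit with $i_e>k-b$ begins at a snapshot, and one with $j_e\in K$ ends at a snapshot. Each vertex enters $B$ only once. Lemmas 4 and 5(a) therefore give, for $i>k-b$ and $j\in K$,
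$$\mathbb E\#\{e\}\le CS\Lambda,\qquad\mathbb E\#\{e:i_e=i\}\le\frac{CS\Lambda}r,\qquad\mathbb E\#\{e:j_e=j\}=\sum_s\mathbb EN_j(n_s-1)\le\frac{CS\Lambda}r .\tag{13}$$

Count time from the stopping time $\sigma_e^-$, ignoring the next snapshot. Let $\Sigma_m/r$ be the time $v$ needs for $m$ further births, for $0\le m\le k+b-i_e+1$. Then $\Sigma_{m_e}\le y_e\le\Sigma_{m_e+1}$. Put
$$\Xi_e=1+\max_m\big(|\Sigma_m-m|-m^{2/3}\big)_+ .$$
The increments of $\Sigma$ are independent exponentials with means $r/g_l$, and $\sum_{l\in B}|r/g_l-1|\le C$. By Bernstein's inequality, every moment of $\Xi_e$ is bounded, conditionally on the past at $\sigma_e^-$.

*Step 2: disclosing almost everything.* Hide the birth time of every inner child $x$. If $x$ belongs to the visit $(v,s)$ and its first child $x1$ lies in $G_{n_s-1}$, hide $\sigma_{x1}$ too. Let $\mathcal O$ consist of all the trees $G_{n_s-1},G_{n_s}$ and all birth times in $G_n$ that are not hidden. It determines the visits, the $T_{n_s}$, and all $i_e,j_e,\iota_e,\sigma_e^\pm$.

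The density (1) is the exponential of a linear function of the birth times. Given $\mathcal O$, the hidden times obey only two kinds of constraints:

- the inner children of $e$ are born in order within $(\sigma_e^-,\sigma_e^+)$;
- a hidden $\sigma_{x1}$ lies between $\sigma_x$ and $U_x=\min(\sigma_{x2},\sigma_{x11},T_{n_s})$.

Here $x11$ is the first child of $x1$. The time $U_x$ is disclosed, since neither $x2$ nor $x11$ can be hidden. No constraint links two visits, so the $\ell_e$ are conditionally independent given $\mathcal O$.

Put $\psi_e=\mathbb E[\ell_e\mid\mathcal O]$. For $e\ne e'$ we get $\mathbb E\psi_e\psi_{e'}=\mathbb E\ell_e\ell_{e'}=0$. Consequently
$$I(t)\le h^2\,\mathbb E\sum_e\psi_e^2 .\tag{14}$$

*Step 3: removing the descendants.* Let $g_l^0=r/(1+ha_l)$, so that $|g_l-g_l^0|\le Cb$ on $B$. Integrate out the hidden $\sigma_{x1}$. On the simplex $\sum_lE_l=y_e/r$, the conditional density of the durations of $e$ is proportional to
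$$e^{-\sum_lg_l^0E_l}\cdot\Big[e^{-\sum_l(g_l-g_l^0)E_l}\prod_xe^{g_1\sigma_x}\ {\prod_x}'\int_{\sigma_x}^{U_x}e^{g_2u}\,du\Big].$$
Here $x$ runs over the inner children of $e$, and a prime restricts to those with $\sigma_{x1}$ hidden. The logarithm of the integral has derivative in $\sigma_x$ of modulus at most $1/(U_x-\sigma_x)$.

Define, at the realized birth times,
$$\chi_e=\frac{y_e}r\Big(b+{\sum_x}'\frac1{U_x-\sigma_x}\Big).$$
If $\chi_e\le1/2$, the logarithm of the square bracket oscillates by at most $C\chi_e$ over the simplex. Also $|\ell_e|\le C(1+y_e)$ there. Thus
$$|\psi_e-\rho_e+\iota_e\theta_{j_e}|\le C(1+y_e)\min(1,\chi_e),\tag{15}$$
where, with the $E_l$ independent exponentials of rates $g_l^0$ under $\mathbb E^0$,
$$\rho_e=\mathbb E^0\Big[\sum_{l=i_e}^{j_e}\theta_l(1-g_l^0E_l)\ \Big|\ r\sum_{l=i_e}^{j_e}E_l=y_e\Big].$$

We claim that, summing over all visits,
$$\mathbb E{\sum_x}'(U_x-\sigma_x)^{-3/2}\le CSb\Lambda .\tag{16}$$
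The expected number of $x=vl\in G_n$ with $l\in B$ is at most $Cb\Lambda$. For each, $\min(\sigma_{x2},\sigma_{x11})-\sigma_x$ is a sum of two independent exponentials of bounded rates, independent of the past at $\sigma_x$. Its moment of order $-3/2$ is bounded.

It remains to treat $T_{n_s}-\sigma_x$. Suppose $x$ is the $m$-th vertex, and put $D=n_s-m$. For $\sigma_{x1}$ to be hidden we need $D\ge2$ and $x1\in G_{n_s-1}$. Given the past, this has probability at most $\min(1,4D/m)\le8D/n_s$. Given the discrete history, $T_{n_s}-T_m$ is a sum of $D$ independent exponentials of rates at most $2n_s$. Its moment of order $-3/2$ is at most $C(n_s/D)^{3/2}$. So $x$ contributes at most $C(n_s/D)^{1/2}$.

For $m\le n_s/2$ this contribution is bounded. For $m>n_s/2$, Lemma 4 shows that the $m$-th vertex has the form $vl$ with $l\in B$ with probability at most $Cb\Lambda/n_s$. Summing over $m$ and $s$ proves (16).

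On $\{\Xi_e\le b\}$ we have $y_e\le Cb$. The complementary event contributes at most $C_Ab^{-A}$ per visit to the mean square of (15). Use $\min(1,\chi)^2\le\chi^{3/2}$, together with (13), (16) and the fact that a visit has at most $2b$ inner children. We find
$$\mathbb E\sum_e(\psi_e-\rho_e+\iota_e\theta_{j_e})^2\le Cb^5r^{-3/2}S\Lambda=o(S\Lambda/r).\tag{17}$$

*Step 4: a completed passage is nearly uninformative.* Clearly $\rho_e=0$ unless $[i_e,j_e]$ meets $K$. We show that
$$\rho_e^2\le C(1+m_e)^{-2/3}1_{\{i_e\in K\text{ or }j_e\in K\}}+C\,\Xi_e^{22}(1+m_e)^{-38/3}.\tag{18}$$
Drop the subscript $e$. If $m$ is bounded or $|y-m|>2m^{2/3}$, then $1+m+y\le C\Xi^{3/2}$. In that case (18) follows from $|\rho|\le C(1+y)$.

Otherwise let $K'=K\cap[i,j]$ and $m'=m-|K'|$, and put
$$Y=r\sum_{l\in K'}E_l,\qquad\ell^0=\sum_{l\in K'}\theta_l(1-g_l^0E_l).$$
Under $\mathbb E^0$, the remaining durations, multiplied by $r$, add up to a Gamma$(m'+1)$ variable. Hence
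$$\rho=\frac{\mathbb E^0[\ell^0\varphi(Y)]}{\mathbb E^0\varphi(Y)},\qquad\varphi(w)=e^w(1-w/y)_+^{m'} .$$
Since $|1-m'/y|\le Cm^{-1/3}$, the function $e^w(1-w/y)^{m'}$ is bounded by $C$ on the complex disc $|w|\le m^{1/3}$. For real $w\ge0$ we have $\varphi(w)\le\exp(Cwm^{-1/3})$. By Cauchy's estimates, $\varphi$ differs from its Taylor polynomial of degree $p$ by at most
$$C_p(wm^{-1/3})^{p+1}\exp(Cwm^{-1/3}),\qquad w\ge0 .$$
The variable $Y$ has a uniformly bounded exponential moment, $|\ell^0|\le C(1+Y)$, and $\mathbb E^0\ell^0=0$. Taking $p=0$ gives $\mathbb E^0\varphi(Y)\ge1/2$ and $|\rho|\le Cm^{-1/3}$.

If $[i,j]$ meets $K$ and neither endpoint lies in $K$, then $K'=K$. The $p$-th cumulant of $Y$ is then $(p-1)!\sum_{l\in K}(1+ha_l)^p$. By (12) it does not depend on $t$ for $p\le18$. So
$$\mathbb E^0[\ell^0Y^p]=h^{-1}\partial_t\mathbb E^0Y^p=0,\qquad p\le18 .$$
The Taylor bound with $p=18$ gives $|\rho|\le Cm^{-19/3}$. This proves (18).

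*Step 5: summation.* Fix an integer $m_0\ge0$. A visit meeting $K$ has $m_e\ge\operatorname{dist}(i_e,K)$, which equals $b$ if $i_e=k-b$. Sum (18) according to the value of $i_e$, using (13) and the conditional moments of $\Xi_e$. With $C$ independent of $m_0$,
$$\mathbb E\sum_{e:\,m_e\ge m_0}\rho_e^2\le\frac{CS\Lambda}r(1+m_0)^{-2/3}+CS\Lambda b^{-38/3}.\tag{19}$$
Here $b^{-38/3}\le Cr^{-19/18}=o(1/r)$. Taking $m_0=0$ and combining (13), (14), (17) and (19) gives the second bound of the proposition.

Now let the schedules be separated. A visit meeting $K$ with $m_e<m_0$ has $|i_e-k|\le m_0+|K|$. For large $n$ it therefore starts at $T_{n_{s-1}}$, and
$$r(T_{n_s}-T_{n_{s-1}})\le\Sigma_{m_0}.$$
Given the past, the left side stochastically dominates $r/(2n)$ times a Gamma$(\Delta)$ variable. This tends to infinity in probability, whereas the right side is tight. So the event has conditional probability $o(1)$, uniformly.

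By (13), (18) and the Cauchy–Schwarz inequality, such visits contribute $o(S\Lambda/r)$ to $\mathbb E\sum_e\rho_e^2$. Since $m_0$ in (19) is arbitrary, $\mathbb E\sum_e\rho_e^2=o(S\Lambda/r)$. The last bound now follows from (14), (17) and
$$\mathbb E\sum_e\theta_{j_e}^2=\sum_s\sum_j\theta_j^2\,\mathbb EN_j(n_s-1).\qquad∎$$

### 3.5. Proof of the lower bounds

We use the van Trees inequality [6], with the prior density $H^{-1}\cos^2(\pi t/2H)$. For a family on a finite sample space with positive, continuously differentiable probabilities, it gives for every estimator $\hat t$
$$\sup_{|t|\le H}\mathbb E_t(\hat t-t)^2\ge\frac1{\sup_tI(t)+\pi^2/H^2}.\tag{20}$$

Given an estimator $T$, project it onto the range of $t\mapsto g_k(t)$, and write the result as $r/(1+h\hat t)$. Then $|\hat t-t|\le2H$. By (5),
$$|\hat t-t|\le\frac{1+hH+o(1)}h\Big|\frac T{r_k(g(t))}-1\Big|+o(1).\tag{21}$$

For Theorem 1, take $h=V^{-1/2}$. By (12), $\sum_j\theta_j^2\le1+1/H+o(1)$. For $j\in K$, Lemma 5(a) gives $\sum_s\mathbb EN_j(n_s-1)\sim V$ in cases (1) and (2), and $\mathbb EN_{>j}(n)\sim V$ in case (3). In all three cases Proposition 6 yields
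$$\sup_tI(t)\le1+1/H+o(1).$$
For $M\ge\max(4H^2,2H+38,18L)$, it follows from (20) and (21) that
$$\liminf_n\ \inf_T\mathcal R_M(T)\ge(1+1/H+\pi^2/H^2)^{-1}.$$
Letting $H\to\infty$ and using Section 3.3 proves Theorem 1.

For Theorem 2(1), take $H=1$, $M_0=18L(1)$ and $h=\varepsilon_0/(40\sqrt{1+V})$. Proposition 6 and Lemma 5(a) give
$$I(t)\le Ch^2\Lambda\min(S/r,1)\le Ch^2(V+1)\le C .$$
By (20), some $t$ has $\mathbb E_t(\hat t-t)^2\ge c$. Since $|\hat t-t|\le2$, it follows that $\mathbb P_t(|\hat t-t|\ge c')\ge c'$ for a constant $c'>0$. Now (21) completes the proof. ∎

## 4. Examples

We check the assumption for the usual parametric family.

**Lemma 7.** *Let $f_j=(j+\delta)^\alpha$ with $\delta\ge0$, $0<\alpha\le1$ and $(\alpha,\delta)\ne(1,0)$. Then $f/\lambda^*$ satisfies (3), for some $\gamma<1/2$, whenever $k\to\infty$.*

*Proof.* Let $d_j=f_{j+1}-f_j$. By concavity it suffices to show $\lambda^*>2d_1$. For $\alpha=1$ we have $\lambda^*=2+\delta$. Let $\alpha<1$. The sum in (2) is then finite for every positive argument and diverges at $0$, so $\lambda^*$ exists.

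The function $j\mapsto j$ has normalized preferences $j/2$ and tails $\bar p_{>j}=2/((j+1)(j+2))$. As $r_j/j$ decreases, $p_{>j}/\bar p_{>j}$ is unimodal, starting from $1$ at $j=0$. So $p_{>j}-\bar p_{>j}$ changes sign at most once, from positive to negative, and it sums to zero. Since $d_j$ decreases,
$$\lambda^*=f_1+\sum_{j\ge1}d_jp_{>j}\ge f_1+\sum_{j\ge1}d_j\bar p_{>j}.$$
Both $f_1/d_1$ and $d_j/d_1$ are nondecreasing in $\delta$, the latter by log-convexity of $(x+1)^\alpha-x^\alpha$. It is therefore enough to show that the right side exceeds $2d_1$ when $\delta=0$.

In that case it equals $2\mathbb EJ^{\alpha-1}$, where $\mathbb P(J=j)=\bar p_{>j}$ for $j\ge1$. Now
$$\mathbb E\log J=\sum_{j\ge2}\frac2{j+1}\log\frac j{j-1}\le\frac23\log2+\frac56<\log4 .$$
Jensen's inequality gives $2\mathbb EJ^{\alpha-1}>2\cdot4^{\alpha-1}\ge2(2^\alpha-1)$, the last step because $(2^{\alpha-1}-1)^2\ge0$. ∎

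For this family and $k\to\infty$, the theorems have the following consequences.

- **The range of estimable degrees.** For $f_j=j+\delta$ with $\delta>0$, we have $r_k\asymp k$ and $p_k\asymp k^{-3-\delta}$. With $S$ snapshots, the relative error can be made to vanish uniformly over $\mathcal U(\varepsilon_0,M_0)$ exactly when
$$k=o\Big(\min\big\{(nS)^{1/(3+\delta)},\,n^{1/(2+\delta)}\big\}\Big).$$
For the example $\delta=1/2$ of [5], one snapshot reaches $k=o(n^{2/7})$, and the history reaches $k=o(n^{2/5})$.

- **The number of snapshots.** If $np_{>k}\to\infty$, matching the rate of the history takes of the order of $k^\alpha$ snapshots. For $f_j=\sqrt j$ and $f_j=\sqrt[4]{j+2}$ this is $k^{1/2}$ and $k^{1/4}$.

- **Monotonicity.** A monotone modification of the EE is suggested in [5]. If $V/k^2\to\infty$, every member of $\mathcal U(M/\sqrt V,M)$ is increasing for large $n$, because $f_{j+1}/f_j-1\ge c/k$ near $k$. Theorem 1 then holds within the monotone model. So when $np_k/k^2\to\infty$, no such modification lowers the asymptotic local minimax risk. For larger degrees our alternatives need not be monotone, and a shape constraint may help.
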